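# The Exact Convergence Range and Rate of a Two-Step Iterative Refinement for Strongly Convex Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salkuyeh and Fahim proved that their two-step refinement of a symmetric positive definite system converges exactly when $-(\alpha+\frac12\lambda_{\min})<\beta<\alpha+\lambda_{\min}$. We show that, for $\alpha>0$, this interval remains the exact range for minimizing all lower semicontinuous strongly convex functions on all Hadamard spaces, with the modulus of convexity in place of $\lambda_{\min}$. No smoothness and no lower curvature bound are needed. For every $\beta$ in the interval, the worst-case convergence factor over this class is found in closed form. For merely convex functions with a minimizer and $0<\beta<\alpha$, the error in function value after $m$ steps is $O(m^{-p})$ with $p=\sqrt{1-\beta^2/\alpha^2}$. In a suitable Hadamard space this order is attained and the iterates are unbounded.

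**Keywords:** iterative refinement, two-step method, inertial proximal point method, Hadamard space, convergence factor.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite (SPD), and suppose that we have to solve

$$Ax=b. \tag{1}$$

When the smallest eigenvalue $\lambda_{\min}$ of $A$ is tiny, it is safer to factorize $\alpha I+A$, with a shift $\alpha\ge0$, and to remove the effect of the shift iteratively. This is the refinement of Wu et al. [17]. Salkuyeh and Fahim [15] added a second parameter $\beta\in\mathbb R$ and obtained

$$(\alpha I+A)x_{m+1}=(\alpha+\beta)x_m-\beta x_{m-1}+b. \tag{2}$$

Their main theorem states that (2) converges for all $x_0,x_1$ if and only if

$$-\left(\alpha+\tfrac12\lambda_{\min}\right)<\beta<\alpha+\lambda_{\min}. \tag{3}$$

A more general scheme for linear systems was later studied by Beik et al. [5].

The proof of (3) rests on diagonalizing $A$, but the method itself needs no linearity. For $\alpha>0$ and $f(x)=\frac12x^TAx-b^Tx$, Eq. (2) reads

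$$z_m=x_m+\frac\beta\alpha(x_m-x_{m-1}),\qquad x_{m+1}=\operatorname*{argmin}_x\Big\{f(x)+\frac\alpha2\|x-z_m\|^2\Big\}. \tag{4}$$

For general convex $f$, this is the inertial proximal point method of Alvarez [1] and Alvarez and Attouch [2]. In a Hilbert space it converges weakly for $0\le\beta<\alpha$, provided that $f$ has a minimizer [1].

For strongly convex problems in $\mathbb R^n$, Li and Wang [12] recently proved linear convergence of the accelerated proximal gradient method, which includes (4), for every momentum $\beta/\alpha\in[0,1)$. Worst-case rates for smooth problems in flat spaces have been characterized by Pokutta and Stellato [14] for Nesterov's tuning, and by Pasechnyuk-Vilensky and Takáč [13] for general stationary methods. These characterizations are optimization problems over mixtures of spirals. There is also a scalar precedent in signal processing: saturation does not produce overflow oscillations in a stable second-order filter [9].

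The iteration (4) makes sense in Hadamard spaces, which include Hilbert spaces, hyperbolic spaces, complete metric trees and the cone of SPD matrices with its affine-invariant metric. There the case $\beta=0$ is classical [4]. Després and Pischke [8] give sufficient conditions for the convergence of a relaxed inertial method for equilibrium problems on Hadamard manifolds. Negative curvature is known to obstruct the acceleration of gradient methods [7, 11]. To our knowledge, neither the exact range nor the exact rate of (4) has been determined in this setting.

Here we determine both. The whole interval (3) survives, including the part where the momentum exceeds one, and the worst-case factor is a root of a quadratic equation. We also find the sharp sublinear rate for $0<\beta<\alpha$ when strong convexity is dropped.

Section 2 describes the extended method and proves the convergence theorems. Section 3 contains the examples which show that they are sharp. Section 4 concludes the paper.

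## 2. Extended method

A *geodesic* in a metric space $(X,d)$ is a map $\gamma$ from an interval to $X$ such that $d(\gamma(t),\gamma(t'))$ is a constant multiple of $|t-t'|$. A *line* is an isometric copy of $\mathbb R$. A complete metric space is a *Hadamard space* if any two points are joined by a geodesic and

$$d^2(w,\gamma(t))\le(1-t)d^2(w,\gamma(0))+t\,d^2(w,\gamma(1))-t(1-t)d^2(\gamma(0),\gamma(1)) \tag{5}$$

for all $w\in X$, all geodesics $\gamma:[0,1]\to X$ and all $t\in[0,1]$.

We shall need the weighted quadruple inequality (see Sturm [16]). For points $P_1,P_2,Q_1,Q_2$ and nonnegative weights with $a_1+a_2=c_1+c_2>0$,

$$a_1a_2\,d^2(P_1,P_2)+c_1c_2\,d^2(Q_1,Q_2)\le\sum_{i,j}a_ic_j\,d^2(P_i,Q_j). \tag{6}$$

To obtain it, scale both sums of weights to one, take the corresponding points $P\in[P_1,P_2]$ and $Q\in[Q_1,Q_2]$, and apply (5) in each argument of $d^2(P,Q)\ge0$.

For $\mu\ge0$, we call $f:X\to(-\infty,+\infty]$ *$\mu$-convex* if it is lower semicontinuous, is not identically $+\infty$, and satisfies

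$$f(\gamma(t))\le(1-t)f(\gamma(0))+tf(\gamma(1))-\frac\mu2t(1-t)d^2(\gamma(0),\gamma(1))$$

along all geodesics $\gamma:[0,1]\to X$. The following fact is standard.

**Theorem 1.** (See Bačák [4, Section 2.2]) *A $\mu$-convex function $f$ on a Hadamard space, with $\mu>0$, has a unique minimizer $x^*$, and $f(w)\ge f(x^*)+\frac\mu2d^2(w,x^*)$ for all $w$.*

Let $\alpha>0$, $\beta\in\mathbb R$ and $\theta=\beta/\alpha$. The method (4) now takes the following form.

**Algorithm 1.** `Two-step method in a Hadamard space`

1. Choose $x_0,x_1\in X$
2. For $m=1,2,\ldots$ Do
3. $\quad$ Take a geodesic $\gamma$, defined at $0$, $1$ and $1+\theta$, with $\gamma(0)=x_{m-1}$ and $\gamma(1)=x_m$
4. $\quad z_m=\gamma(1+\theta)$
5. $\quad x_{m+1}=\operatorname{argmin}_x\{f(x)+\frac\alpha2d^2(x,z_m)\}$
6. EndDo

In a Hilbert space or a Hadamard manifold, $z_m$ exists and is unique. In other spaces a geodesic may have several extensions, or none. We call any infinite sequence produced by the algorithm a *run*, and our estimates hold for all runs.

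By (5), the function minimized in step 5 is $(\alpha+\mu)$-convex. Hence Theorem 1 shows that $x_{m+1}$ is well defined and that, for all $w\in X$,

$$2f(x_{m+1})+\alpha d^2(x_{m+1},z_m)+(\alpha+\mu)d^2(x_{m+1},w)\le2f(w)+\alpha d^2(w,z_m). \tag{7}$$

Fix a minimizer $x^*$ of $f$ and put

$$F_m=f(x_m)-f(x^*),\qquad e_m=d(x_m,x^*),\qquad s_m=d(x_m,x_{m-1}),$$

$$u_m=d(z_m,x^*),\qquad v_m=d(z_m,x_{m+1}).$$

Then $d(z_m,x_m)=|\theta|s_m$ and $2F_m\ge\mu e_m^2$, and $F_m$ is finite for $m\ge2$. Dividing $f,\alpha,\beta,\mu$ by $\alpha+\mu$ does not change the runs, so in proofs we may assume that $\alpha+\mu=1$.

**Lemma 1.** *Let $\alpha>0$, $\mu\ge0$, $\alpha+\mu=1$ and $F_m<\infty$. For all $t,k\in(0,1]$,*

$$2F_{m+1}-2tF_m\le\alpha\big[t\theta^2s_m^2+(1-t)u_m^2-v_m^2\big]-ts_{m+1}^2-(1-t)e_{m+1}^2, \tag{8}$$

*and*

$$\begin{aligned}2F_{m+1}-2tF_m\le{}&\frac{\alpha t\theta^2}{k}s_m^2-(t+\alpha-\alpha k)s_{m+1}^2\\&+(1-t)\Big[\alpha(1-k)e_m^2-\Big(1-\frac{\alpha k}{t}\Big)e_{m+1}^2\Big].\end{aligned} \tag{9}$$

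**Proof.** As is usual in the analysis of accelerated methods, we add (7) for $w=x_m$ and $w=x^*$ with weights $t$ and $1-t$. This gives (8).

Next apply (6) to $(P_1,P_2)=(z_m,x^*)$ with weights $(t,\,k(1-t))$, and to $(Q_1,Q_2)=(x_m,x_{m+1})$ with weights $(t(1-k),\,k)$. After division by $tk$ we get

$$(1-t)u_m^2-v_m^2\le t\Big(\frac1k-1\Big)\theta^2s_m^2-(1-k)s_{m+1}^2+(1-t)\Big[(1-k)e_m^2+\frac kte_{m+1}^2\Big].$$

Substituting this into (8) gives (9). $\square$

Our main result is the following.

**Theorem 2.** *Let $X$ be a Hadamard space, $\alpha>0$ and $\mu>0$.*

*(a) Suppose that*

$$-\left(\alpha+\tfrac12\mu\right)<\beta<\alpha+\mu, \tag{10}$$

*and define*

$$\rho=\begin{cases}\dfrac{\big|\alpha-|\beta|\big|+\sqrt{(\alpha-|\beta|)^2+4|\beta|(\alpha+\mu)}}{2(\alpha+\mu)},&\beta\le\alpha,\\[3mm]\sqrt{\dfrac{\beta}{\alpha+\mu}},&\beta\ge\alpha.\end{cases} \tag{11}$$

*Then $\rho<1$, and there is a constant $C$, depending only on $\alpha,\beta,\mu$, such that every run for every $\mu$-convex function on $X$ satisfies*

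$$d(x_m,x^*)\le C\rho^m\max\{d(x_0,x^*),d(x_1,x^*)\},\qquad m\ge0. \tag{12}$$

*(b) If (10) fails and $X$ contains a line, then some run for some $\mu$-convex function does not converge to the minimizer.*

*(c) Let (10) hold. Then $\rho$ cannot be replaced in (a) by a smaller number if $X$ contains an isometric copy of a hyperbolic plane. For $\beta\notin(0,\alpha)$, it is enough that $X$ contains a line.*

**Proof.** Parts (b) and (c) are proved in Examples 1 and 3 of Section 3. For (a), let $\alpha+\mu=1$. If $\beta\le\alpha$, then $\rho$ is the positive root of

$$\rho^2=\big|\alpha-|\beta|\big|\,\rho+|\beta|. \tag{13}$$

It is less than one because $\big|\alpha-|\beta|\big|+|\beta|=\max\{\alpha,\,2|\beta|-\alpha\}<1$ by (10). If $\beta\ge\alpha$, then $\rho^2=\beta<1$. Put $E=\max\{e_0,e_1\}$. We distinguish three cases.

*Case 1: $\beta\le0$.* Take $w=x^*$ in (7), and use $2F_{m+1}\ge\mu e_{m+1}^2$ and $v_m^2\ge(u_m-e_{m+1})^2$. The result is $2e_{m+1}^2\le2\alpha u_me_{m+1}$, so $e_{m+1}\le\alpha u_m$.

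If $|\theta|\le1$, then $z_m\in[x_{m-1},x_m]$, and convexity of the distance gives $u_m\le(1-|\theta|)e_m+|\theta|e_{m-1}$. If $|\theta|>1$, then $x_{m-1}\in[z_m,x_m]$, and

$$u_m\le e_{m-1}+(|\theta|-1)s_m\le(|\theta|-1)e_m+|\theta|e_{m-1}.$$

In both situations,

$$e_{m+1}\le\big|\alpha-|\beta|\big|\,e_m+|\beta|e_{m-1}. \tag{14}$$

By (13) and induction, $e_m\le\rho^{m-1}E$.

*Case 2: $0<\beta\le\alpha$.* We use the classical energy $V_m=2F_m+\beta s_m^2$. Inequality (9), with $t=\rho^2$ and $k=\theta$, gives

$$V_{m+1}-\rho^2V_m\le-(\rho^2+\alpha-2\beta)s_{m+1}^2+(1-\rho^2)\Big[(\alpha-\beta)e_m^2-\Big(1-\frac\beta{\rho^2}\Big)e_{m+1}^2\Big].$$

By (13) we have $\rho^2-\beta=(\alpha-\beta)\rho$. Hence the right-hand side equals

$$(\alpha-\beta)(1-\rho^2)\Big[e_m^2-\frac{e_{m+1}^2}{\rho}-\frac{s_{m+1}^2}{1-\rho}\Big].$$

The bracket is nonpositive, by $e_m\le e_{m+1}+s_{m+1}$ and the Cauchy–Schwarz inequality. Therefore

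$$V_{m+1}\le\rho^2V_m,\qquad V_m\ge\mu e_m^2,\qquad m\ge2. \tag{15}$$

*Case 3: $\alpha<\beta<1$.* Put $t=(\alpha+\beta)/2<1$ and $c=(\beta-\alpha)/2>0$, and define

$$V_m=2F_m+ts_m^2-c\,(e_m^2-e_{m-1}^2).$$

Since $\beta=t+c$,

$$\begin{aligned}V_{m+1}-\beta V_m={}&(2F_{m+1}-2tF_m)-2cF_m+ts_{m+1}^2-\beta ts_m^2\\&-ce_{m+1}^2+c(1+\beta)e_m^2-c\beta e_{m-1}^2.\end{aligned}$$

Insert (8) and $2F_m\ge\mu e_m^2$. The identities $1-t+c=\mu$ and $t(\alpha\theta^2-\beta)=c\theta(\alpha+\beta)$ then give

$$V_{m+1}-\beta V_m\le\alpha(1-t)u_m^2-\alpha v_m^2-\mu e_{m+1}^2+c\big[(\alpha+\beta)(e_m^2+\theta s_m^2)-\beta e_{m-1}^2\big].$$

The point $x_m$ divides $[x_{m-1},z_m]$ in the ratio $\alpha:\beta$. Thus (5) with $w=x^*$ says that

$$e_m^2\le\frac{\beta e_{m-1}^2+\alpha u_m^2}{\alpha+\beta}-\theta s_m^2,$$

so the bracket is at most $\alpha u_m^2$. As $u_m\le v_m+e_{m+1}$, we obtain

$$V_{m+1}-\beta V_m\le\alpha\mu(v_m+e_{m+1})^2-\alpha v_m^2-\mu e_{m+1}^2=-(\alpha v_m-\mu e_{m+1})^2\le0. \tag{16}$$

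Moreover, $2F_m\ge\mu e_m^2$, $s_m\ge|e_m-e_{m-1}|$ and $t\le\beta$ imply

$$V_m\ge e_m^2-2te_me_{m-1}+\beta e_{m-1}^2\ge\Big(1-\frac{t^2}\beta\Big)e_m^2\ge(1-\beta)e_m^2. \tag{17}$$

It remains to bound $V_2$ in Cases 2 and 3. By (7),

$$2F_2+e_2^2\le\alpha u_1^2\le\alpha(1+2\theta)^2E^2,$$

and $s_2\le e_1+e_2$. Hence $V_2\le C'E^2$, where $C'$ depends only on the parameters. Now (12) follows from (15) in Case 2, and from (16) and (17) in Case 3. $\square$

In a Hilbert space the value $\alpha=0$ can be included.

**Corollary 1.** *Let $H\ne\{0\}$ be a real Hilbert space, $\alpha\ge0$ and $\mu>0$. The iteration*

$$\alpha x_{m+1}+\partial f(x_{m+1})\ni(\alpha+\beta)x_m-\beta x_{m-1}$$

*converges to the minimizer for all $\mu$-convex $f$ and all $x_0,x_1$ if and only if (10) holds. In that case $\|x_m-x^*\|=O(\rho^m)$.*

**Proof.** For $\alpha>0$ this is Theorem 2. Let $\alpha=0$. Necessity follows from the scalar recurrence of Example 1. If $\beta=0$, then $x_m=x^*$ for $m\ge2$.

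Otherwise fix $x_{m-1},x_m$, and let $x^{(a)}$ be the next iterate computed with the shift $a>0$. Strong monotonicity of $\partial f$ gives

$$(a+\mu)\|x^{(a)}-x_{m+1}\|\le a\|x_{m+1}-x_m\|,$$

so $x^{(a)}\to x_{m+1}$ as $a\downarrow0$. The estimates (14) and (16) concern a single step from arbitrary points, with $F_m<\infty$ in the case of (16). Since $f$ is lower semicontinuous, (14) and the inequality $V_{m+1}\le\rho^2V_m$ pass to the limit. The proof of (17) is unchanged. $\square$

For $f(x)=\frac12x^TAx-b^Tx$ and $\mu=\lambda_{\min}$ we recover (3), because the recurrence of Example 1 occurs along an eigenvector of $\lambda_{\min}$. Adding any convex $g$ to $f$ shows that (3) also guarantees convergence for $Ax+\partial g(x)\ni b$. Obstacle problems and SPD linear complementarity problems have this form.

We turn to the limit of ill-conditioning, $\mu=0$.

**Theorem 3.** *Let $0<\beta<\alpha$ and $p=\sqrt{1-\beta^2/\alpha^2}$. If a $0$-convex function $f$ on a Hadamard space has a minimizer $x^*$, then every run satisfies*

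$$f(x_m)-f(x^*)=O(m^{-p}),\qquad d(x_m,x^*)=O\big(m^{(1-p)/2}\big).$$

*For each such $\alpha,\beta$ there are a Hadamard space, a function and a run for which both quantities have exactly these orders. In particular, this run is unbounded.*

**Proof.** The last two assertions are proved in Example 4. For the upper bounds let $\alpha=1$, so that $\theta^2=1-p^2$. For $m>1/p$ put

$$t_m=1-\frac pm,\qquad k_m=1-p+\frac1m,\qquad a_m=\frac{\theta^2}{k_m},\qquad c_m=\frac{(1-t_m)(1-k_m)}{t_m}.$$

Then $t_m,k_m\in(0,1)$. With $V_m=2F_m+a_ms_m^2+c_me_m^2$, inequality (9) becomes

$$V_{m+1}-t_mV_m\le(a_{m+1}+k_m-1-t_m)s_{m+1}^2+\Big(c_{m+1}-c_m+\frac{(1-t_m)^2}{t_m}\Big)e_{m+1}^2.$$

The first coefficient equals

$$-\frac{p(1+p)}{(1-p)m}+O(m^{-2}),$$

which is negative for large $m$. The rational function $c_m=\frac{p(pm-1)}{m(m-p)}$ satisfies $c_m\sim p^2/m$ and $c_{m+1}-c_m=-p^2/m^2+O(m^{-3})$. Hence the second coefficient is $O(m^{-3})$.

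Since $e_{m+1}^2\le V_{m+1}/c_{m+1}$, there is a constant $M$ such that

$$\Big(1-\frac M{m^2}\Big)V_{m+1}\le\Big(1-\frac pm\Big)V_m$$

for large $m$. Therefore $V_m=O(m^{-p})$, which gives both bounds. $\square$

**Remark.** The proof of (9) uses the point $z_m$ only through the bound $d(z_m,x_m)\le|\theta|s_m$. Hence Case 2 of Theorem 2 and the upper bounds of Theorem 3 hold for any points $z_m$ satisfying it. This covers arbitrary variable parameters with $|\beta_m|\le\beta$.

## 3. Illustrative examples

The first four examples complete the proofs of Theorems 2 and 3. The fifth shows that the curvature assumption cannot be dropped. We keep the normalization $\alpha+\mu=1$.

We use the following consequence of the triangle inequality. For $\lambda>0$, the function $\frac\lambda2d^2(\cdot,o)+\frac\alpha2d^2(\cdot,z)$ is minimized at the point of $[o,z]$ whose distance from $o$ is $\frac{\alpha}{\alpha+\lambda}d(o,z)$.

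**Example 1.** Let $X$ contain a line with origin $o$, and take $f=\frac\mu2d^2(\cdot,o)$. Start on the line and extend all geodesics along it. The coordinates of the iterates satisfy

$$\xi_{m+1}=(\alpha+\beta)\xi_m-\beta\xi_{m-1}.$$

Both roots of $z^2-(\alpha+\beta)z+\beta$ lie in the open unit disc if and only if $|\beta|<1$ and $|\alpha+\beta|<1+\beta$ (see [3]). This is condition (10), and Theorem 2(b) follows.

Now assume (10). If $\beta\le0$, then $\rho$ or $-\rho$ is a root. If $\beta\ge\alpha$, the roots are $\rho e^{\pm i\omega}$ for some $\omega$, and $\xi_m=\rho^m\cos m\omega$ is a solution. In either case there is a run whose error is not $o(\rho^m)$. This proves Theorem 2(c) for $\beta\notin(0,\alpha)$.

**Example 2.** Let $0<\beta<\alpha$. Form a metric tree by attaching a ray to the real line at each point $\rho^m$, $m\ge1$, and take $f=\frac\mu2d^2(\cdot,0)$. Put $x_m=\rho^m$, and extend $[x_{m-1},x_m]$ into the ray attached at $x_m$. By (13),

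$$\alpha\,d(0,z_m)=\alpha\rho^m+\beta(\rho^{m-1}-\rho^m)=\rho^{m+1}.$$

So $(x_m)$ is a run with $e_m=\rho^m$.

**Example 3.** Let $0<\beta<\alpha$. We imitate the previous run for $N$ steps in a hyperbolic plane, where geodesics do not branch, using a smooth function. Perturbing a squared distance by bump functions is an idea of Criscitiello and Boumal [7]. By rescaling the metric and the function, we may take the curvature to be $-1$.

Fix $N\ge2$, a point $o$ and $\mu'>\mu$. Put $q=\alpha/(\alpha+\mu')$, and let $\sigma\in(0,1)$ solve

$$\sigma^2=q\big(\sigma+\theta(1-\sigma)\big).$$

Then $\sigma\to\rho$ as $\mu'\downarrow\mu$. Let $\Lambda$ be large and $\delta=\Lambda^{-2}$. Asymptotic notation below refers to $\Lambda\to\infty$.

*The points.* Choose $x_0$ with $d(o,x_0)=\Lambda$, and $w_1\in[o,x_0]$ with $d(o,w_1)=\sigma\Lambda$. For $m=1,\ldots,N$, do the following.

- Take a line $\ell$ through $o$ and $x_{m-1}$. Move $w_m$ a distance $\delta$ perpendicularly away from $\ell$, and call the result $x_m$.
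- Define $z_m$ by steps 3 and 4 of Algorithm 1.
- Let $w_{m+1}\in[o,z_m]$ be at distance $q\,d(o,z_m)$ from $o$.

Define $e_m,s_m,u_m$ as before, with $x^*=o$. Seen from a point at distance $h$, a line subtends the angle $2\Pi$, where $\cos\Pi=\tanh h$. Since $\operatorname{dist}(x_m,\ell)\ge\delta$, the angle $\tau$ at $x_m$ between $o$ and $z_m$ satisfies $\sin(\tau/2)\ge\tanh\delta$. The hyperbolic law of cosines gives

$$\cosh u_m=\sin^2\frac\tau2\,\cosh(e_m+\theta s_m)+\cos^2\frac\tau2\,\cosh(e_m-\theta s_m).$$

Together with the triangle inequality, this yields

$$u_m=e_m+\theta s_m+O(\log\Lambda). \tag{18}$$

We claim that, for $1\le m\le N$,

$$e_m=\sigma^m\Lambda+o(\Lambda),\qquad s_m=(\sigma^{m-1}-\sigma^m)\Lambda+o(\Lambda). \tag{19}$$

This is clear for $m=1$. If it holds for $m$, then $e_{m+1}=qu_m+O(\delta)=\sigma^{m+1}\Lambda+o(\Lambda)$ by (18). Also, by (5) and (18),

$$\begin{aligned}d^2(x_m,w_{m+1})&\le(1-q)e_m^2+q\theta^2s_m^2-q(1-q)u_m^2\\&=\big((1-q)e_m-q\theta s_m\big)^2+o(\Lambda^2)=(e_m-e_{m+1})^2+o(\Lambda^2).\end{aligned}$$

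Since $s_{m+1}\ge e_m-e_{m+1}$, the claim follows.

*The function.* Let $\Phi_m=\frac{\mu'}2d^2(\cdot,o)+\frac\alpha2d^2(\cdot,z_m)$, whose minimizer is $w_{m+1}$. At distance $r$ from $z$, the Hessian of $\frac12d^2(\cdot,z)$ has eigenvalues $1$ and $r\coth r\in[1,1+r]$. Hence

$$\|\nabla\Phi_m(x_{m+1})\|=O(\Lambda\delta)=O(\Lambda^{-1}).$$

Fix a smooth function supported in a unit ball, with a unit gradient at the centre. Moving it by an isometry and multiplying it by a scalar, we obtain a function $\psi_{m+1}$ supported in the unit ball about $x_{m+1}$, with

$$\nabla\psi_{m+1}(x_{m+1})=-\nabla\Phi_m(x_{m+1}),\qquad\sup\|\nabla^2\psi_{m+1}\|=O(\Lambda^{-1}).$$

Put $f=\frac{\mu'}2d^2(\cdot,o)+\sum_{m=2}^N\psi_m$. For large $\Lambda$, the balls are disjoint and miss $o$ by (19), and $f$ is $\mu$-convex with minimizer $o$. For $1\le m<N$, the point $x_{m+1}$ is critical for $f+\frac\alpha2d^2(\cdot,z_m)$, and so minimizes it. Thus $x_0,\ldots,x_N$ begin a run.

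Letting $\Lambda\to\infty$ and then $\mu'\downarrow\mu$, we find that, for every $N\ge2$,

$$\sup\frac{e_N}{\max\{e_0,e_1\}}\ge\rho^N,$$

where the supremum is over smooth $\mu$-convex functions and starting points. If the plane lies in a larger Hadamard space, extend $f$ by $+\infty$. This completes the proof of Theorem 2(c).

Here the function depends on $N$, whereas in Example 2 a single run attains the factor. The conclusion applies to the cone of SPD matrices of order at least two, which contains a hyperbolic plane.

**Example 4.** We construct the run announced in Theorem 3. It is a spiral, like the worst cases in [13, 14], but it lies on a cone of infinite angle and so never returns to a previous direction.

Let $\alpha=1$, and write $\theta=\sin2\eta$ and $p=\cos2\eta$ with $0<\eta<\pi/4$. Put

$$\zeta=i\sin\eta\,e^{-i\eta},\qquad\kappa=-ip\sin\eta\,e^{i\eta}.$$

Direct calculation gives

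$$\operatorname{Re}\zeta=\frac{1-p}2,\qquad\kappa(\zeta-1)=\frac{ip\theta}2,\qquad\zeta+\kappa=\theta\sin\eta\,e^{i\eta}. \tag{20}$$

Define complex numbers by $\xi_1=1$, $\xi_{m+1}=(1+\zeta/m)\xi_m$ and $g_m=\kappa\xi_m/m$. Then $|\xi_m|$ is asymptotic to a positive multiple of $m^{(1-p)/2}$, the numbers $g_m$ are bounded, and

$$g_{m+1}-g_m=\frac{ip\theta}{2m(m+1)}\,\xi_m. \tag{21}$$

The argument $\varphi_m=\sum_{j<m}\arg(1+\zeta/j)$ of $\xi_m$ increases with $m$. We write $\langle\xi,\xi'\rangle=\operatorname{Re}(\bar\xi\xi')$.

*The function.* Let $K$ be the Euclidean cone over $\mathbb R$. Its points are pairs $(r,\varphi)$ with $r\ge0$ and $\varphi\in\mathbb R$, those with $r=0$ being identified to an apex $o$. The squared distance is

$$r^2+r'^2-2rr'\cos\big(\min\{\pi,|\varphi-\varphi'|\}\big).$$

This is a Hadamard space [6, Theorem II.3.14]. Every closed sector of angle $\pi$ is convex, and is isometric to a half-plane through the coordinate $\xi=re^{i\varphi}$.

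Put $x_m=(|\xi_m|,\varphi_m)$, and let $H_j$ be the open sector $\varphi_j+\eta-\pi<\varphi<\varphi_j+\eta$. Its complement is convex, because points whose angles differ by at least $\pi$ are joined through $o$. Hence

$$h_j=|g_j|\operatorname{dist}(\cdot,K\setminus H_j)$$

is convex, and it equals $\langle g_j,\xi\rangle$ on $H_j$. The function $h=\sup_jh_j$ is convex, Lipschitz and nonnegative, and $h(o)=0$.

If $h_j(x_m)>0$, then $|\varphi_j-\varphi_m|<\pi$. By (21), $\langle g_{l+1}-g_l,\xi_m\rangle$ has the sign of $\sin(\varphi_m-\varphi_l)$. So $\langle g_l,\xi_m\rangle$ does not decrease as $l$ moves from $j$ to $m$. Consequently,

$$h(x_m)=h_m(x_m)=p\sin^2\eta\;\frac{|\xi_m|^2}{m}. \tag{22}$$

For large $m$, the flat sector $|\varphi-\varphi_m|<\pi/2$ contains $x_{m-1}$, $x_{m+1}$ and a point $w_m$ with coordinate $\xi_{m+1}+g_{m+1}$. We identify points of this sector with their coordinates. The convex function $h_{m+1}+\frac12d^2(\cdot,w_m)$ has zero gradient at $x_{m+1}$. Since $h\ge h_{m+1}$, with equality at $x_{m+1}$,

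$$x_{m+1}=\operatorname*{argmin}_K\big\{h+\tfrac12d^2(\cdot,w_m)\big\}. \tag{23}$$

Furthermore,

$$x_{m+1}-x_m=\frac{\zeta\xi_m}m,\qquad x_m-x_{m-1}=\frac{\zeta\xi_m}{m-1+\zeta},\qquad w_m-x_m=\frac{\xi_m}m\Big(\zeta+\kappa+\frac{\kappa(\zeta-1)}{m+1}\Big).$$

By (20), we have $|\zeta+\kappa|=\theta|\zeta|$ and $\operatorname{Re}\frac{\kappa(\zeta-1)}{\zeta+\kappa}=\frac p2$. Therefore, for large $m$,

$$\frac{|w_m-x_m|}{\theta s_m}=1+\frac1m\Big(\frac p2-\frac{1+p}2\Big)+O(m^{-2})<1. \tag{24}$$

Also $\langle\zeta+\kappa,\zeta\rangle=\theta^2|\zeta|^2<\theta|\zeta|^2$. Hence, for large $m$,

$$\langle w_m-x_m,\,x_{m+1}-x_m\rangle<\theta\,\langle x_m-x_{m-1},\,x_{m+1}-x_m\rangle. \tag{25}$$

*The space.* For every large $m$, glue a new copy of $K\times\mathbb R$ to $K$, identifying $S_m=[x_m,x_{m+1}]$ with $S_m\times\{0\}$. By Reshetnyak's theorem [6, Theorem II.11.1], gluing two Hadamard spaces along isometric closed convex subsets gives a Hadamard space that contains both isometrically. Inequality (5) passes to increasing unions and to completions. So the completion $X$ of the resulting space is a Hadamard space. Put $f=h$ on $K$ and $f=+\infty$ elsewhere.

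By (24), the $m$-th copy contains a point $z_m=(w_m,\tau_m)$ with $d(z_m,x_m)=\theta s_m$. For $x\in K$,

$$d(x,z_m)=\min_{w\in S_m}\{d(x,w)+d(w,z_m)\}\ge\sqrt{d^2(x,w_m)+\tau_m^2}, \tag{26}$$

with equality when $x\in S_m$. By (23), the point $x_{m+1}$ therefore minimizes $f+\frac12d^2(\cdot,z_m)$ on $X$.

Finally, take $x=x_{m-1}$ in (26). The function being minimized is convex in $w$. Its derivative at $w=x_m$ in the direction $\Delta=x_{m+1}-x_m$ is

$$\frac{\langle x_m-x_{m-1},\Delta\rangle}{s_m}-\frac{\langle w_m-x_m,\Delta\rangle}{\theta s_m},$$

which is positive by (25). The minimum is thus attained at $x_m$, and $d(x_{m-1},z_m)=(1+\theta)s_m$. Hence $z_m$ lies on a geodesic extension of $[x_{m-1},x_m]$, as step 4 requires.

A tail of $(x_m)$ is therefore a run. With $x^*=o$ we have $e_m=|\xi_m|$, and (22) gives the orders asserted in Theorem 3.

**Example 5.** On the unit sphere, condition (10) is no longer sufficient. We use a rotating orbit, as Goujaud et al. [10] did for the heavy-ball method in the plane.

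Let $\mu>0$. Take $f=-\mu\log\cos d(\cdot,o)$ on the closed cap of radius $\pi/5$ about $o$, and $f=+\infty$ elsewhere. At distance $r$ from $o$ its Hessian has eigenvalues $\mu/\cos^2r$ and $\mu$, so $f$ is $\mu$-convex. For small $r>0$, put

$$R=r+\frac\mu\alpha\tan r,\qquad\nu=\frac{\tan R}{\tan r},\qquad2\cos\omega=1+\frac1\nu.$$

Central projection onto the tangent plane at $o$ maps great circles to lines. Let $x_m$ and $z_m$ be the points with images $\xi_m=e^{im\omega}\tan r$ and $\nu\xi_{m+1}$.

The equality $\alpha(R-r)=\mu\tan r$ shows that $x_{m+1}$ is a critical point of $f+\frac\alpha2d^2(\cdot,z_m)$. This function is convex on the cap, so $x_{m+1}$ is its minimizer. Moreover, $\nu\xi_{m+1}=\xi_m+\nu(\xi_m-\xi_{m-1})$, so $z_m$ lies on the extension of $[x_{m-1},x_m]$. Hence $(x_m)$ is a nonconvergent run for the value of $\theta$ determined by

$$\tan\frac{(1+2\theta)s}2=(1+2\nu)\tan\frac s2,\qquad\sin\frac s2=\sin r\,\sin\frac\omega2.$$

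Taylor expansion gives

$$\theta=\nu-\tfrac16(2\nu+1)(\nu^2-1)r^2+O(r^4),\qquad1+\frac\mu\alpha=\nu-\tfrac13(\nu^3-1)r^2+O(r^4).$$

Subtracting, we get

$$\beta=\alpha+\mu-\frac{\mu^2r^2}{6\alpha}+O(r^4).$$

By continuity in $r$, convergence fails for every $\beta<\alpha+\mu$ that is sufficiently close to $\alpha+\mu$.

## 4. Conclusion

The interval found by Salkuyeh and Fahim for SPD systems is the exact convergence range for strongly convex problems on Hadamard spaces, and (11) is the exact worst-case factor over this class. For $\beta\le0$ and for $\beta\ge\alpha$ within the interval, no such problem has a larger convergence factor than the scalar linear equation.

For $0<\beta<\alpha$, curvature matters. Since (11) is smallest at $\beta=0$, the one-step method has the best worst-case factor on the hyperbolic plane. Without strong convexity, any such $\beta$ can make the iterates unbounded in a suitable Hadamard space.

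Two limits of these results should be noted. In a Hilbert space, (11) is only an upper bound when $0<\beta<\alpha$. Also, the space of Example 4 is not a manifold, and we do not know whether the exponent of Theorem 3 is attained on a finite-dimensional Hadamard manifold.
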